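\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cc}{\circ\circ}

\title{Locally Lipschitz vector optimization problems: second-order KKT conditions in dual form and the constraint qualifications that characterize them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study vector optimization problems on a Banach space whose objective and constraint functions are only locally Lipschitz. Xiao, Tuyen, Yao and Wen proved second-order Karush--Kuhn--Tucker conditions for such problems in primal form, and reserved the dual form for $C^1$ data. We prove dual conditions without any differentiability, allowing also Lipschitz equality constraints and a closed set constraint. The multipliers make the Lagrangian stationary in a sense stronger than those of Clarke and Mordukhovich, and they satisfy a second-order inequality along a prescribed parabolic sequence. The primal theorems follow, with a stronger conclusion under the same hypotheses. We introduce second-order constraint qualifications of error bound type and of metric Abadie type, and show that each is necessary and sufficient for a dual rule with bounded multipliers. The Abadie second-order constraint qualification is shown to be the weakest one for the primal theorem and to be insufficient for the dual one. At Geoffrion properly efficient solutions, the multipliers of the objectives have an explicit positive lower bound.
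\end{abstract}

\section{Introduction}

This paper deals with second-order necessary conditions for the vector optimization problem
\begin{align*}
&\min\ f(x) \tag{VP}\label{VP}\\
&\text{subject to}\ \ x\in Q_0:=\{x\in\Omega : g(x)\leqq 0,\ h(x)=0\},
\end{align*}
where $\Omega$ is a closed subset of a real Banach space $X$, and $f=(f_i)_{i\in I}$, $g=(g_j)_{j\in J}$ and $h$ map $X$ into $\R^p$, $\R^m$ and $\R^q$, with $I:=\{1,\dots,p\}$ and $J:=\{1,\dots,m\}$. We write (VP$_0$) for the case in which $\Omega=X$ and $h$ is absent.

Karush--Kuhn--Tucker ($KKT$) conditions come in two forms. The primal form says that a system of inequalities in the directional derivatives is inconsistent, and the dual form says that multipliers exist. For smooth data a linear theorem of the alternative leads from one to the other. Second-order dual conditions were obtained in this way by Aghezzaf and Hachimi \cite{AH} for $C^2$ data, and by Ivanov \cite{Ivanov} and Feng and Li \cite{FL} for $C^1$ data. For $C^{1,1}$ data, see Tuyen \cite{Tuyen}.

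Xiao, Tuyen, Yao and Wen \cite{XTYW} considered (VP$_0$) with locally Lipschitz data. Under a weak Abadie second-order regularity condition they proved primal conditions for weak efficiency \cite[Theorem 4.2]{XTYW} and for Geoffrion proper efficiency \cite[Theorem 5.1]{XTYW}. For the dual form they required $C^1$ data. The same division appears in later work. Constantin \cite{Con} and Chen et al.\ \cite{Chen} prove primal conditions for Lipschitz functions, but their dual conditions assume, respectively, strict differentiability, and Clarke regularity together with G\^ateaux differentiability. Liu, Xu and Zhang \cite{LXZ} treat finite-dimensional Lipschitz data that have parabolic second-order derivatives, under metric subregularity.

Some dual conditions for nonsmooth data are known. The closest to ours is the Fritz John rule of P\'ales and Zeidan \cite{PZ}; see also Luu \cite{Luu} for vector problems. That rule uses the Clarke subgradients and the upper second-order derivatives of the separate functions, and its equality constraints, which may be infinite-dimensional, are strictly differentiable. The conditions of Chaney \cite{Chaney} and of Huang and Ng \cite{HN} also use Clarke subgradients. Their second-order derivative is computed along sequences on which subgradients converge, and not along a prescribed ray or parabola. Directional limiting constructions were used by Gfrerer, Ye and Zhou \cite{GYZ} in second-order conditions for $C^2$ functions and nonconvex sets in finite dimensions, and by Mao and Ye \cite{MY} in first-order conditions in Asplund spaces. Weakest constraint qualifications of first order go back to Gould and Tolle \cite{GT}. For smooth vector problems they were found by Haeser and Ramos \cite{HR} and Stein and Volk \cite{SV}.

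Our purpose is to strengthen the theorems of \cite{XTYW} to multiplier rules and to determine exactly when these rules hold. We use the strong slope of the Lagrangian in place of the sum of Clarke subdifferentials, and its actual difference quotients in place of the sum of upper derivatives. The resulting rule holds in Fritz John form with no further assumption (Theorem~\ref{FJ}). It holds in $KKT$ form with bounded multipliers if and only if the constraints have an error bound up to $o(t^2)$ along parabolic sequences (Theorem~\ref{KKT}). This theorem contains both primal theorems of \cite{XTYW}, and it rejects points which pass their test, the test of \cite{PZ} and the first-order limiting test (Example~\ref{exmain}). We also characterize the validity of the dual rule written in the derivatives of \cite{XTYW} (Theorem~\ref{Clarke}) and of the primal theorem itself (Theorem~\ref{primal}).

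Section~\ref{S2} collects definitions and lemmas. Section~\ref{S3} introduces and compares the constraint qualifications. Weak efficient solutions are treated in Section~\ref{S4} and Geoffrion properly efficient solutions in Section~\ref{S5}. Section~\ref{S6} contains final remarks.

\section{Preliminaries}\label{S2}

For vectors $a,b$ we write $a\leqq b$ and $a<b$ for the componentwise inequalities. The Euclidean norm is $|\cdot|$, the sum norm is $\|\cdot\|_1$, and $d(x,S)$ is the distance from $x$ to $S$. The symbol $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. We use the convention $0\cdot(-\infty)=0$. Put $\Sigma_0:=\{\lambda\in\R^p_+:\|\lambda\|_1=1\}$.

\begin{definition}
Let $\bx\in Q_0$ and let $\Sigma\subset\Sigma_0$ be nonempty, compact and convex. In each item below, $x$ ranges over the points of $Q_0$ in some neighborhood of $\bx$. The point $\bx$ is:
\begin{enumerate}[(i)]
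\item a \emph{local weak efficient solution} iff no $x$ satisfies $f(x)<f(\bx)$;
\item a \emph{local Geoffrion properly efficient solution} with constant $M>0$ iff, whenever $f_i(x)<f_i(\bx)$, there is $i'\in I$ with $f_i(\bx)-f_i(x)\leqq M(f_{i'}(x)-f_{i'}(\bx))$;
\item a \emph{local $\Sigma$-solution} iff $\max_{\lambda\in\Sigma}\ip{\lambda}{f(x)-f(\bx)}\geqq0$ for all $x$.
\end{enumerate}
\end{definition}

The local $\Sigma_0$-solutions are exactly the local weak efficient solutions. Other sets $\Sigma$ will be needed only in Section~\ref{S5}.

For $\bx\in S\subset X$ and $u\in X$, the \emph{tangent cone} and the \emph{second-order tangent set} are
\begin{align*}
T(S;\bx)&:=\{v:\exists t_k\downarrow0,\ \exists v^k\to v,\ \bx+t_kv^k\in S\},\\
T^2(S;\bx,u)&:=\{v:\exists t_k\downarrow0,\ \exists v^k\to v,\ \bx+t_ku+\tfrac12t_k^2v^k\in S\}.
\end{align*}
For $\varphi\colon X\to\R$ Lipschitz near $\bx$, the derivatives of Clarke \cite{Clarke} and of P\'ales and Zeidan \cite{PZ} are
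\[
\varphi^\circ(\bx,u):=\limsup_{x\to\bx,\ t\downarrow0}\frac{\varphi(x+tu)-\varphi(x)}{t},\qquad
\varphi^{\cc}(\bx,u):=\limsup_{t\downarrow0}\frac{\varphi(\bx+tu)-\varphi(\bx)-t\varphi^\circ(\bx,u)}{\frac12t^2}.
\]
The function $\varphi^\circ(\bx,\cdot)$ is the support function of the Clarke subdifferential $\partial\varphi(\bx)$, a weak$^*$ compact convex subset of $X^*$.

\begin{definition}\label{defstat}
The \emph{strong slope} \cite{DMT} of $\varphi$ on $\Omega$ at $z\in\Omega$ is
\[
|\nabla_\Omega\varphi|(z):=\inf\{\varepsilon>0: z\text{ is a local minimizer of }\varphi+\varepsilon\|\cdot-z\|\text{ on }\Omega\}.
\]
We call $\varphi$ \emph{stationary on $\Omega$ at $\bx$ in the direction $u$} iff there are $t_k\downarrow0$ and $z^k\in\Omega$ with $(z^k-\bx)/t_k\to u$ and $|\nabla_\Omega\varphi|(z^k)\to0$.
\end{definition}

\begin{remark}\label{remstat}
Let $\varphi$ be Lipschitz near $\bx$ and stationary in this sense, and take $\varepsilon_k\downarrow0$ with $\varepsilon_k>|\nabla_\Omega\varphi|(z^k)$. Then $0$ is an $\varepsilon_k$-subgradient of $\varphi+\delta_\Omega$ at $z^k$, where $\delta_\Omega$ is the indicator function. Hence $0$ belongs to the Mordukhovich subdifferential of $\varphi+\delta_\Omega$ at $\bx$; see \cite[Theorem 1.89]{Mor}. If $\Omega=X$ and $v\in X$, then $\varphi(z^k+\tau_kv)-\varphi(z^k)\geqq-\varepsilon_k\tau_k\|v\|$ for suitable $\tau_k\downarrow0$, so that $\varphi^\circ(\bx,v)\geqq0$.
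\end{remark}

The first lemma is a quantitative version of \cite[Lemmas 2.1 and 2.2]{XTYW}.

\begin{lemma}\label{upper}
Let $\varphi$ be $\ell$-Lipschitz near $\bx$ and let $u,v\in X$. Suppose that $t_k\downarrow0$, $s_k/t_k\downarrow0$ and
\[
\frac{t_k^2}{2s_k}\to\tau<\infty,\qquad \frac{\|x^k-\bx-t_ku-s_kv\|}{s_k}\to\rho<\infty .
\]
Put $\phi_k:=(\varphi(x^k)-\varphi(\bx))/s_k$.
\begin{enumerate}[\rm(i)]
\item If $\varphi^\circ(\bx,u)<0$, then $\phi_k\to-\infty$.
\item If $\varphi^\circ(\bx,u)=0$ and $\varphi^{\cc}(\bx,u)\leqq c\in\R$, then $\limsup_k\phi_k\leqq\varphi^\circ(\bx,v)+\tau c+\ell\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x^k=\bx+t_ku+o(t_k)$, we have $\limsup_k\phi_ks_k/t_k\leqq\varphi^\circ(\bx,u)$, which gives (i). For (ii), take upper limits of the three terms in
\[
\phi_k=\frac{\varphi(x^k)-\varphi(\bx+t_ku+s_kv)}{s_k}+\frac{\varphi(\bx+t_ku+s_kv)-\varphi(\bx+t_ku)}{s_k}+\frac{t_k^2}{2s_k}\,\frac{\varphi(\bx+t_ku)-\varphi(\bx)}{\frac12t_k^2}.\qedhere
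\]
\end{proof}

We use Ekeland's principle \cite{Ek} in the following form. Let $\psi$ be continuous and bounded below on a complete metric space with metric $\varrho$, and let $\omega_0$ be a point of the space. Then there is $\omega_1$ such that
\[
\psi(\omega_1)+\varrho(\omega_1,\omega_0)\leqq\psi(\omega_0),\qquad \psi(\omega)+\varrho(\omega,\omega_1)>\psi(\omega_1)\quad\text{for all }\omega\ne\omega_1 .
\]
Applying it to a Euclidean distance in the image space is a classical way to produce multipliers; see \cite{Clarke,Ioffe}. The next lemma, which is our main tool, applies it twice with an extra variable $\theta$. This variable controls the sign of the multiplier on a given vector $w$.

\begin{lemma}\label{key}
Let $S\subset X$ be closed and let $F\colon S\to\R^n$ be Lipschitz. Let $P\subset\R^n$ be a closed convex cone with polar $K:=\{\zeta:\ip{y}{\zeta}\leqq0\ \forall y\in P\}$. Let $x^0\in S$, $w\in\R^n$ and $R>0$ satisfy
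\begin{equation}\label{miss}
F(x)-F(x^0)+w\notin K\quad\text{for all }x\in S\text{ with }\|x-x^0\|\leqq R .
\end{equation}
Then, for each $\eta>0$, there are $z\in S$ and $y\in P$ such that
\[
\|z-x^0\|<R,\qquad |y|=1,\qquad \ip{y}{w}\geqq-\eta,\qquad |\nabla_S\ip{y}{F}|(z)\leqq|w|/R .
\]
\end{lemma}

\begin{proof}
Taking $x=x^0$ in \eqref{miss} shows that $w\ne0$. Let $\ell$ be a Lipschitz constant of $F$, and put
\[
\psi(x,\theta):=d\big(F(x)-F(x^0)+\theta w,K\big),\qquad Z:=\{(x,\theta)\in S\times[0,1]:\psi(x,\theta)=0\}.
\]
The set $Z$ is closed and contains $(x^0,0)$. Apply Ekeland's principle to the function $-\theta$ on $Z$, starting from $(x^0,0)$, with the metric $\frac1{2R}\|x-x'\|+\frac12|\theta-\theta'|$. We obtain $(x^1,\theta_1)\in Z$ such that $\|x^1-x^0\|\leqq R\theta_1$ and
\begin{equation}\label{drop}
\|x-x^1\|>R(\theta-\theta_1)\quad\text{whenever }(x,\theta)\in Z\text{ and }\theta>\theta_1 .
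\end{equation}
By \eqref{miss}, $\psi(x^1,1)>0$, and so $\theta_1<1$. Choose $\tau\in(0,1-\theta_1)$ with $\tau(|w|+\ell R)<\psi(x^1,1)$.

Now apply the principle to $\psi$ on $S\times[\theta_1+\tau,1]$, starting from $(x^1,\theta_1+\tau)$, with the metric $\frac{|w|}{R}\|x-x'\|+\eta|\theta-\theta'|$. Since $\psi(x^1,\theta_1+\tau)\leqq\tau|w|$, we obtain $(z,\theta_2)$ such that $\psi(z,\theta_2)\leqq\tau|w|$, $\|z-x^1\|\leqq R\tau$ and
\begin{equation}\label{ek2}
\psi(x,\theta)+\frac{|w|}{R}\|x-z\|+\eta|\theta-\theta_2|\geqq\psi(z,\theta_2)\quad\text{on }S\times[\theta_1+\tau,1].
\end{equation}
In particular, $\|z-x^0\|\leqq R(\theta_1+\tau)<R$. As $\|z-x^1\|\leqq R(\theta_2-\theta_1)$, relation \eqref{drop} gives $\psi(z,\theta_2)>0$. Moreover $\theta_2<1$, since otherwise $\psi(x^1,1)\leqq\tau|w|+\ell R\tau$.

Thus $\zeta:=F(z)-F(x^0)+\theta_2w$ lies outside $K$. The function $d(\cdot,K)$ is Fr\'echet differentiable at $\zeta$. Its gradient $y$ is a unit normal to $K$ at the projection of $\zeta$, so $y\in P$. Taking $x=z$ and $\theta\downarrow\theta_2$ in \eqref{ek2} gives $\ip{y}{w}\geqq-\eta$. Taking $\theta=\theta_2$ and using the Lipschitz property of $F$ gives
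\[
\ip{y}{F(x)-F(z)}+\frac{|w|}{R}\|x-z\|\geqq o(\|x-z\|)\quad\text{as }x\to z\text{ in }S.
\]
This is the required bound on the slope.
\end{proof}

The last lemma is a form of the Hahn--Banach theorem.

\begin{lemma}\label{sep}
Let $N$ be a seminorm on a real vector space and let $0<D<N(\omega_0)$. Let $A$ be the set of linear forms $\xi\leqq N$ with $\xi(\omega_0)\leqq-D$. Then $A\neq\emptyset$. If $\xi(\omega)<0$ for all $\xi\in A$, then there is $s>0$ with
\[
N(\omega-s\omega_0)<sD\qquad\text{and}\qquad s\leqq\frac{N(\omega)}{N(\omega_0)-D}.
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first and the triangle inequality. Suppose that, for a given $\omega$, no $s>0$ satisfies the first. The function $N_1(\cdot):=\inf_{\rho\geqq0}N(\cdot+\rho\omega)$ is sublinear and $N_1(-\omega_0)\geqq D$. By the Hahn--Banach theorem there is a linear form $\xi\leqq N_1\leqq N$ with $\xi(-\omega_0)\geqq D$. Then $\xi\in A$ and $\xi(-\omega)\leqq N_1(-\omega)=0$, that is, $\xi(\omega)\geqq0$. This proves the implication, and the case $\omega=0$ shows that $A\ne\emptyset$.
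\end{proof}

\section{Second-order constraint qualifications}\label{S3}

Fix $\bx\in Q_0$. We assume throughout that $f$, $h$ and the active $g_j$ are Lipschitz near $\bx$, and that the inactive $g_j$ are continuous at $\bx$. Deleting the inactive constraints does not change $Q_0$ near $\bx$. We therefore give them zero multipliers and \emph{assume that $g(\bx)=0$}.

We first recall the conditions of \cite{XTYW} for (VP$_0$). Let $\leqq_{\rm lex}$ and $<_{\rm lex}$ denote the lexicographic order on $\R^2$ and its strict part. For $u,v\in X$, put
\begin{gather*}
I(\bx;u):=\{i\in I:f_i^\circ(\bx,u)=0\},\qquad J(\bx;u):=\{j\in J:g_j^\circ(\bx,u)=0\},\\
F_i^2(\bx;u,v):=\big(f_i^\circ(\bx,u),\,f_i^\circ(\bx,v)+f_i^{\cc}(\bx,u)\big),\\
G_j^2(\bx;u,v):=\big(g_j^\circ(\bx,u),\,g_j^\circ(\bx,v)+g_j^{\cc}(\bx,u)\big),\\
L^2(Q_0;\bx,u):=\{v:G_j^2(\bx;u,v)\leqq_{\rm lex}(0,0),\ j\in J\},\\
L^2(Q;\bx,u):=\{v\in L^2(Q_0;\bx,u):F_i^2(\bx;u,v)\leqq_{\rm lex}(0,0),\ i\in I\}.
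\end{gather*}
The direction $u$ is \emph{critical} iff all $f_i^\circ(\bx,u)$ and $g_j^\circ(\bx,u)$ are nonpositive and $I(\bx;u)\ne\emptyset$. The Mangasarian--Fromovitz and Abadie second-order constraint qualifications and the weak Abadie second-order regularity condition for the direction $u$ are
\begin{gather*}
\exists v^0\in X:\quad G_j^2(\bx;u,v^0)<_{\rm lex}(0,0),\quad j\in J,\tag{MFSCQ}\label{MF}\\
L^2(Q_0;\bx,u)\subset T^2(Q_0;\bx,u),\tag{ASCQ}\label{AS}\\
L^2(Q;\bx,u)\subset T^2(Q_0;\bx,u).\tag{WASRC}\label{WA}
\end{gather*}
Each implies the next \cite[Proposition 3.1]{XTYW}. Theorem 4.2 of \cite{XTYW} states that, if $\bx$ is a local weak efficient solution of (VP$_0$) and \eqref{WA} holds for all critical directions, then no pair $(u,v)$ satisfies
\begin{equation}\label{system}
F_i^2(\bx;u,v)<_{\rm lex}(0,0),\ \ i\in I,\qquad G_j^2(\bx;u,v)\leqq_{\rm lex}(0,0),\ \ j\in J .
\end{equation}

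We need some further notation. A sequence $\{(t_k,x^k)\}$ is \emph{parabolic for $u$} iff
\[
t_k\downarrow0,\qquad x^k\in\Omega,\qquad \|x^k-\bx-t_ku\|=O(t_k^2).
\]
The direction $u$ is \emph{admissible} for a vector function iff each component $\varphi$ has $\varphi^\circ(\bx,u)\leqq0$, and $\varphi^{\cc}(\bx,u)$ is finite whenever $\varphi^\circ(\bx,u)=0$. Put
\begin{align*}
r(x)&:=\max\{0,g_1(x),\dots,g_m(x),|h_1(x)|,\dots,|h_q(x)|\},\\
\gamma_u(v)&:=\max\big(\{0\}\cup\{g_j^\circ(\bx,v)+g_j^{\cc}(\bx,u):j\in J(\bx;u)\}\big),\\
\Delta_u(v)&:=\liminf_{t\downarrow0,\ s/t\downarrow0}\frac{d(\bx+tu+sv,Q_0)+|s-\frac12t^2|}{s}.
\end{align*}
It follows from the definitions that $\Delta_u(v)=0$ if and only if $v\in T^2(Q_0;\bx,u)$.

\begin{definition}
Let $u\in X$ and $\kappa\geqq0$.
\begin{enumerate}[(i)]
\item The \emph{error bound second-order constraint qualification} holds for $u$ with constant $\kappa$ iff every parabolic sequence for $u$ with $r(x^k)=O(t_k^2)$ satisfies
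\[
d(x^k,Q_0)\leqq\kappa\,r(x^k)+o(t_k^2).\tag{EBSCQ}\label{EB}
\]
\item For (VP$_0$) and $u$ admissible for $g$, the \emph{metric Abadie second-order constraint qualification} holds for $u$ with constant $\kappa$ iff
\[
\Delta_u(v)\leqq\kappa\,\gamma_u(v)\quad\text{for all }v\in X.\tag{MASCQ}\label{MA}
\]
\end{enumerate}
\end{definition}

Condition \eqref{EB} follows from metric subregularity in the direction $u$, that is, from the estimate $d(x,Q_0)\leqq\kappa r(x)$ for $x=\bx+tu'\in\Omega$ with $t>0$ small and $u'$ near $u$. The two scales in $\Delta_u$ come from Penot's projective second-order tangent cone \cite{Penot}. Quantitative Abadie conditions of first order were studied for convex inequalities in \cite{WYZ}. For $C^2$ data, an estimate similar to \eqref{MA} is derived from subregularity in \cite[Proposition 5]{GYZ}.

\begin{proposition}\label{relations}
Consider {\rm(VP$_0$)} and let $u$ be admissible for $g$.
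\begin{enumerate}[\rm(i)]
\item \eqref{EB} implies \eqref{MA} with the same constant, and \eqref{MA} implies \eqref{AS}.
\item \eqref{MF} implies \eqref{MA}.
\item Suppose that $\partial g_j(\bx)$ is the convex hull of finitely many points for each $j\in J(\bx;u)$. If \eqref{AS} holds for the directions $u$ and $0$, then \eqref{MA} holds for $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $t_k\downarrow0$, $s_k:=\frac12t_k^2$ and $x^k:=\bx+t_ku+s_kv$. Lemma~\ref{upper} gives $\limsup_kr(x^k)/s_k\leqq\gamma_u(v)$, so \eqref{EB} yields $\Delta_u(v)\leqq\kappa\gamma_u(v)$. The second implication holds because $\gamma_u$ vanishes on $L^2(Q_0;\bx,u)$.

For (ii) and (iii), note that \eqref{AS} holds for $u$ in both cases. Consider the convex cone
\[
C:=\{(w,\tau)\in X\times\R_+:g_j^\circ(\bx,w)+\tau g_j^{\cc}(\bx,u)\leqq0,\ j\in J(\bx;u)\}.
\]
If $(w,\tau)\in C$ and $\tau>0$, then $w/\tau\in T^2(Q_0;\bx,u)$. Using the corresponding $t_k$ and $s_k:=t_k^2/(2\tau)$, we obtain
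\begin{equation}\label{Dest}
\Delta_u(v)\leqq\|v-w\|+|1-\tau|\quad\text{for all }v\in X .
\end{equation}

(ii) Choose $\beta>0$ with $g_j^\circ(\bx,v^0)+g_j^{\cc}(\bx,u)\leqq-\beta$ for $j\in J(\bx;u)$. By sublinearity, $(v,1)+\beta^{-1}\gamma_u(v)(v^0,1)\in C$. Hence \eqref{Dest} gives \eqref{MA} with $\kappa=(\|v^0\|+1)/\beta$.

(iii) Here \eqref{Dest} also holds when $(w,0)\in C$. Indeed, for large $k$ we have $g_j^\circ(\bx,u+w/k)\leqq0$ for all $j\in J$, and hence $u+w/k\in T(Q_0;\bx)$. Choose $t_k\in(0,k^{-2})$ with $d(\bx+t_k(u+w/k),Q_0)\leqq t_k/k^2$. Then $s_k:=t_k/k$ gives $\Delta_u(v)\leqq\|v-w\|+1$.

The cone $C$ is now defined by finitely many continuous linear forms. Apply Hoffman's error bound for linear inequalities \cite{Hof} on a finite-dimensional complement of their common kernel. It gives $\kappa$ such that, for every $v$, the infimum over $C$ of the right side of \eqref{Dest} is at most $\kappa\gamma_u(v)$.
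\end{proof}

\begin{example}
(a) Let $X=\R^2$, $g(x)=x_1^6-x_2^2$ and $\bx=0$. Since $d(x,Q_0)\leqq|x_1|^3$, condition \eqref{EB} holds for every $u$ with $\kappa=0$. For $u=(1,0)$, condition \eqref{MF} fails. Metric subregularity fails too, because $g(tu)=t^6$ while $d(tu,Q_0)\geqq t^3/8$ for small $t>0$.

(b) Let $X=\R$, $S=\{0\}\cup\{\pm2^{-k}:k\in\mathbb N\}$, $g(x)=d(x,S)+x^2$ and $\bx=u=0$. Then $Q_0=\{0\}$ and $\Delta_0(v)=\gamma_0(v)=|v|$, so \eqref{MA} holds. The sequence $x^k=t_k^2=2^{-k}$ violates \eqref{EB} for every $\kappa$.
\end{example}

Example~\ref{exabadie} below shows that \eqref{AS} does not imply \eqref{MA}.

\section{Second-order optimality conditions for weak efficiency}\label{S4}

Put $n:=p+m+q$ and $F(x):=(f(x)-f(\bx),g(x),h(x))\in\R^n$. For $u\in X$ we use two sets.
\begin{itemize}
\item $\Lambda(\bx;u)$ is the set of nonzero $y=(\lambda,\mu,\nu)\in\R_+^p\times\R_+^m\times\R^q$ for which the Lagrangian $\ip{y}{F}$ is stationary on $\Omega$ at $\bx$ in the direction $u$, in the sense of Definition~\ref{defstat}.
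\item $D^2F(\bx,u)$ is the set of $a\in[-\infty,\infty)^{p+m}\times\R^q$ such that $F(x^k)/(\frac12t_k^2)\to a$ for some parabolic sequence for $u$.
\end{itemize}
An objective or inequality constraint that decreases at first order along $u$ has $a_i=-\infty$. The inequality $\ip{y}{a}\geqq0$ then forces $y_i=0$, so it includes the complementarity conditions.

Let $e\in\R^n$ have its first $p$ coordinates equal to $1$ and the others equal to $0$.

\begin{lemma}\label{master}
Let $P\subset\R_+^{p+m}\times\R^q$ be a closed convex cone with polar $K$. Let $a\in D^2F(\bx,u)$ be generated by $\{(t_k,x^k)\}$, and put $s_k:=\frac12t_k^2$. Suppose that, for any $\delta,R>0$, all sufficiently large $k$ satisfy
\begin{equation}\label{avoid}
F(x)+\delta s_ke\notin K\quad\text{for all }x\in\Omega\text{ with }\|x-x^k\|\leqq Rs_k .
\end{equation}
Then there is $y\in P\cap\Lambda(\bx;u)$ with $\ip{y}{a}\geqq0$.
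\end{lemma}

\begin{proof}
Let $F$ be $\ell$-Lipschitz on a closed ball $V$ centered at $\bx$, and let $E:=\{i:a_i=-\infty\}$. For each $N\in\mathbb N$, choose $k=k(N)\geqq N$ so large that \eqref{avoid} holds with $\delta=1/N$ and $R=N^2$, the closed ball of radius $N^2s_k$ about $x^k$ lies in $V$, and
\[
N^2s_k\leqq\frac{t_k}{N},\qquad \frac{F_i(x^k)}{s_k}\leqq-N\ \ (i\in E),\qquad \Big|\frac{F_i(x^k)}{s_k}-a_i\Big|\leqq\frac1N\ \ (i\notin E).
\]
Define $b^N_i:=-N$ for $i\in E$ and $b_i^N:=F_i(x^k)/s_k$ for $i\notin E$, and put $w:=s_k(b^N+e/N)$. The vector $F(x^k)-s_kb^N$ lies in $(-\R_+^{p+m})\times\{0\}\subset K$. Therefore $F(x)-F(x^k)+w\in K$ would imply $F(x)+s_ke/N\in K$.

By \eqref{avoid}, Lemma~\ref{key} applies with $S=\Omega\cap V$, $x^0=x^k$, radius $N^2s_k$ and $\eta=s_k/N$. It gives a unit vector $y^N\in P$ and a point $z^N\in\Omega$, interior to $V$, such that
\[
\|z^N-x^k\|<\frac{t_k}{N},\qquad \ip{y^N}{b^N+e/N}\geqq-\frac1N,\qquad |\nabla_\Omega\ip{y^N}{F}|(z^N)\leqq\frac{|b^N+e/N|}{N^2}=O(1/N).
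\]
Along a subsequence, $y^N$ converges to a unit vector $y\in P$. We have $(z^N-\bx)/t_{k(N)}\to u$ and
\[
|\nabla_\Omega\ip{y}{F}|(z^N)\leqq O(1/N)+\ell|y-y^N|\to0,
\]
so $y\in\Lambda(\bx;u)$. Finally,
\[
0\leqq N\sum_{i\in E}y_i^N\leqq\sum_{i\notin E}y_i^Na_i+O(1/N).
\]
The right side is bounded, so $y_i=0$ for $i\in E$. Passing to the limit gives $\ip{y}{a}\geqq0$.
\end{proof}

We first obtain a rule of Fritz John type.

\begin{theorem}\label{FJ}
Let $\bx$ be a local weak efficient solution of \eqref{VP}. For every $u\in X$ and every $a\in D^2F(\bx,u)$ there is $y\in\Lambda(\bx;u)$ with $\ip{y}{a}\geqq0$.
\end{theorem}

\begin{proof}
Take $P=\R_+^{p+m}\times\R^q$. If $x\in\Omega$ and $F(x)+\delta s_ke\in K$, then $x\in Q_0$ and $f(x)<f(\bx)$. This is impossible near $\bx$, so Lemma~\ref{master} applies.
\end{proof}

The next theorem is our main result. For weak efficiency, take $\Sigma=\Sigma_0$.

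\begin{theorem}\label{KKT}
Let $u\in X$ and $\kappa\geqq0$.
\begin{enumerate}[\rm(i)]
\item Suppose that \eqref{EB} holds for $u$ with constant $\kappa$. Let $\bx$ be a local $\Sigma$-solution of \eqref{VP}, and let each $f_i$ be $\ell$-Lipschitz near $\bx$. Then, for every $a\in D^2F(\bx,u)$, there is $y=(\lambda,\mu,\nu)\in\Lambda(\bx;u)$ such that
\begin{equation}\label{rule}
\lambda\in\Sigma,\qquad \|(\mu,\nu)\|_1\leqq\kappa\ell,\qquad \ip{y}{a}\geqq0 .
\end{equation}
\item Conversely, suppose that the conclusion of {\rm(i)} holds, with $\ell=1$, for every scalar $1$-Lipschitz objective that $\bx$ minimizes on $Q_0$. Then \eqref{EB} holds for $u$ with constant $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $Y:=\{(\lambda,\mu,\nu):\lambda\in\Sigma,\ \mu\geqq0,\ \|(\mu,\nu)\|_1\leqq\kappa\ell\}$ is compact and convex and does not contain $0$. Hence $P:=\R_+Y$ is a closed convex cone. Let $\{(t_k,x^k)\}$ generate $a$. Since $\Lambda(\bx;u)$ is invariant under positive scaling, it suffices to verify \eqref{avoid}.

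Put $\varphi(x):=\max_{\lambda\in\Sigma}\ip{\lambda}{f(x)-f(\bx)}$. Near $\bx$, this function is $\ell$-Lipschitz and is nonnegative on $Q_0$. If \eqref{avoid} fails for infinitely many $k$, then along a subsequence there are $\tilde x^k\in\Omega$ with $\|\tilde x^k-x^k\|\leqq Rs_k$ and
\begin{equation}\label{bad}
\varphi(\tilde x^k)+\kappa\ell\,r(\tilde x^k)+\delta s_k=\max_{y\in Y}\ip{y}{F(\tilde x^k)+\delta s_ke}\leqq0 .
\end{equation}
The sequence $\{(t_k,\tilde x^k)\}$ is parabolic for $u$. Also $r(\tilde x^k)=O(s_k)$, because $r(x^k)=O(s_k)$ and $r$ is Lipschitz near $\bx$. Thus \eqref{EB} gives
\[
\varphi(\tilde x^k)\geqq-\ell\,d(\tilde x^k,Q_0)\geqq-\kappa\ell\,r(\tilde x^k)-o(s_k),
\]
which contradicts \eqref{bad}.

(ii) Take $f:=-d(\cdot,Q_0)$, which vanishes on $Q_0$. If \eqref{EB} fails, there are $\delta>0$ and a parabolic sequence with $r(x^k)=O(s_k)$ and $d(x^k,Q_0)\geqq\kappa r(x^k)+\delta s_k$, where $s_k=\frac12t_k^2$. Along a subsequence, $r(x^k)/s_k\to\bar r<\infty$ and $F(x^k)/s_k\to a\in D^2F(\bx,u)$, with $a_1\leqq-\kappa\bar r-\delta$. Every $y=(1,\mu,\nu)$ with $\mu\geqq0$ and $\|(\mu,\nu)\|_1\leqq\kappa$ then has $\ip{y}{a}\leqq a_1+\kappa\bar r<0$. This contradicts \eqref{rule}.
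\end{proof}

Since the closed set $\Omega$ is arbitrary, Theorem~\ref{KKT} also gives information when no qualification is assumed.

\begin{corollary}\label{setcor}
Let $\bx$ be a local $\Sigma$-solution of \eqref{VP}. Suppose that $f_i^\circ(\bx,u)\leqq0$ for $i\in I$ and $f_i^{\cc}(\bx,u)<\infty$ for $i\in I(\bx;u)$. Then, for every $v\in T^2(Q_0;\bx,u)$, there is $\lambda\in\Sigma$, vanishing outside $I(\bx;u)$, such that $\ip{\lambda}{f}$ is stationary on $Q_0$ at $\bx$ in the direction $u$ and
\begin{equation}\label{setrule}
\sum_{i\in I(\bx;u)}\lambda_i\big[f_i^\circ(\bx,v)+f_i^{\cc}(\bx,u)\big]\geqq0 .
\end{equation}
\end{corollary}

\begin{proof}
For a small closed ball $V$ about $\bx$, the set $Q_0\cap V$ is closed. Take it as $\Omega$ and omit $g$ and $h$. Then \eqref{EB} holds with $\kappa=0$. A sequence $\bx+t_ku+\frac12t_k^2v^k\in Q_0\cap V$ with $v^k\to v$ is parabolic. By Lemma~\ref{upper}, a subsequence generates some $a$ with $a_i\leqq f_i^\circ(\bx,v)+f_i^{\cc}(\bx,u)$ for $i\in I(\bx;u)$ and $a_i=-\infty$ otherwise. Apply Theorem~\ref{KKT}(i).
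\end{proof}

\begin{remark}\label{contains}
Corollary~\ref{setcor} contains \cite[Theorem 4.2]{XTYW}. Indeed, let $(u,v)$ solve \eqref{system}. If $u$ is not critical, then all $f_i^\circ(\bx,u)$ are negative and $(0,u)$ is another solution. So we may assume that $u$ is critical. Then \eqref{WA} gives $v\in T^2(Q_0;\bx,u)$, and \eqref{setrule} contradicts \eqref{system}. The primal theorem says only that some weight $\lambda\in\Sigma_0$ satisfies \eqref{setrule}. The corollary adds that this weight can be taken to be a stationary one.
\end{remark}

We now turn to (VP$_0$) and to the derivatives used in \cite{XTYW}. For $u$ admissible for $(f,g)$, the dual conditions on $(\lambda,\mu)\geqq0$ are
\begin{gather}
\lambda_i=0\ \ (i\notin I(\bx;u)),\qquad \mu_j=0\ \ (j\notin J(\bx;u)),\label{K1}\\
0\in\sum_{i\in I}\lambda_i\partial f_i(\bx)+\sum_{j\in J}\mu_j\partial g_j(\bx),\label{K2}\\
\sum_{i\in I(\bx;u)}\lambda_if_i^{\cc}(\bx,u)+\sum_{j\in J(\bx;u)}\mu_jg_j^{\cc}(\bx,u)\geqq0 .\label{K3}
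\end{gather}
Under \eqref{K1}, conditions \eqref{K2} and \eqref{K3} together are equivalent to
\begin{equation}\label{K4}
\sum_{i\in I(\bx;u)}\lambda_i\big[f_i^\circ(\bx,v)+f_i^{\cc}(\bx,u)\big]+\sum_{j\in J(\bx;u)}\mu_j\big[g_j^\circ(\bx,v)+g_j^{\cc}(\bx,u)\big]\geqq0\quad\forall v\in X.
\end{equation}
Indeed, the left side of \eqref{K4} is the support function of the set in \eqref{K2} plus the constant in \eqref{K3}, and one may take $v=0$ or rescale $v$. In particular, if $\lambda\ne0$, these conditions imply that \eqref{system} has no solution $v$.

\begin{corollary}\label{PZcor}
Let $\bx$ be a local weak efficient solution of {\rm(VP$_0$)} and let $u$ be admissible for $(f,g)$. Then some $(\lambda,\mu)\in\Lambda(\bx;u)$ satisfies \eqref{K1}--\eqref{K3}. If \eqref{EB} or \eqref{MF} holds for $u$, one can take $\lambda\neq0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{upper}, a subsequence of $x^k=\bx+t_ku$ generates some $a\in D^2F(\bx,u)$. Its coordinates are at most $f_i^{\cc}(\bx,u)$ and $g_j^{\cc}(\bx,u)$ on $I(\bx;u)$ and $J(\bx;u)$, and equal $-\infty$ elsewhere. The multiplier of Theorem~\ref{FJ} therefore satisfies \eqref{K1} and \eqref{K3}. It satisfies \eqref{K2} by Remark~\ref{remstat} and the sum rule for Clarke subdifferentials. Under \eqref{MF}, inequality \eqref{K4} at $v^0$ excludes $\lambda=0$. Under \eqref{EB}, use Theorem~\ref{KKT} in place of Theorem~\ref{FJ}.
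\end{proof}

The next example shows that our rule is stronger than \eqref{K1}--\eqref{K3} and first-order stationarity taken together.

\begin{example}\label{exmain}
Let $X=\R^3$, $\bx=0$ and
\[
f(x)=3x_1^2-4x_2+2\max\{0,x_2-|x_3|\},\qquad g(x)=x_2-x_1^2 .
\]
Then $f^\circ(\bx,v)=-4v_2+2\max\{0,v_2+|v_3|\}$ and $g^\circ(\bx,v)=v_2$. Both are nonpositive only in the directions $u=(u_1,0,0)$. For these, $f^{\cc}(\bx,u)=6u_1^2$, $g^{\cc}(\bx,u)=-2u_1^2$, and \eqref{MF} holds.

The pair $(\lambda,\mu)=(1,2)$ satisfies \eqref{K1}--\eqref{K3} for all such $u$, so \eqref{system} has no solution. Also $(1,4)\in\Lambda(\bx;u)$, because $f+4g=2\max\{0,x_2-|x_3|\}-x_1^2$ has slope $2|tu_1|$ at $tu$. Thus $\bx$ is not rejected by the primal conditions of \cite{XTYW}, by the dual conditions of P\'ales--Zeidan type, or by the first-order directional limiting conditions.

Now let $\lambda,\mu\geqq0$ and $z\in\R^3$. Move from $z$ in the directions $(0,\pm1,1)$ if $z_3\geqq0$, and $(0,\pm1,-1)$ if $z_3<0$. The quantity $x_2-|x_3|$ does not increase, so the slope of $\lambda f+\mu g$ at $z$ is at least $|\mu-4\lambda|/\sqrt2$. Hence $\Lambda(\bx;u)$ consists of the positive multiples of $(1,4)$. For $u=(1,0,0)$ we have $a=(6,-2)\in D^2F(\bx,u)$ and $\ip{(1,4)}{a}=-2$. By Theorem~\ref{FJ}, $\bx$ is not a local solution. Indeed, $g(t,t^2,t^2)=0$ and $f(t,t^2,t^2)=-t^2$.

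If $f$ and $g$ are regarded as two objectives on $Q_0=\R^3$, the same computation with $v=0$ shows that Corollary~\ref{setcor} is strictly stronger than \cite[Theorem 4.2]{XTYW}.
\end{example}

To determine when \eqref{K1}--\eqref{K3} hold for all objectives, we construct objectives that detect the value of $\Delta_u(v)$.

\begin{lemma}\label{construct}
Let $u,v\in X$, $0<D<\Delta_u(v)$ and $\varepsilon>0$. There is an objective $f$, with finitely many components, all $(1+\varepsilon)$-Lipschitz near $\bx$, such that $\bx$ is a local weak efficient solution, $u$ is admissible for $f$, and
\begin{equation}\label{test}
|f_i^{\cc}(\bx,u)|\leqq1,\qquad f_i^\circ(\bx,v)+f_i^{\cc}(\bx,u)\leqq-D+\varepsilon\qquad\text{for }i\in I(\bx;u).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\bx=0$. Recall that a continuous sublinear function is its own Clarke derivative at $0$.

\textbf{Case 1.} $u=0$. Taking $s=\frac12t^2$ in the definition of $\Delta_0$ gives $D<\Delta_0(v)\leqq\|v\|$. Let $A$ be the set in Lemma~\ref{sep} for $N=\|\cdot\|$ and $\omega_0=v$. The scalar function $f(x):=\sup_{\xi\in A}\xi(x)$ is sublinear and $1$-Lipschitz, and it satisfies \eqref{test}. If $f(x^k)<0$ for feasible points $x^k\to0$, then Lemma~\ref{sep} gives $s_k\downarrow0$ with $\|x^k-s_kv\|<s_kD$. With $t_k:=\sqrt{2s_k}$ this yields $\Delta_0(v)\leqq D$, a contradiction.

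In the other cases $u\ne0$. Fix $\pi\in X^*$ with $\pi(u)=1$. For $\rho\in(0,1]$ put
\[
\varphi_\rho(x):=c_0\big(\|x-\pi(x)u\|-\rho\,\pi(x)\big),
\]
where $c_0>0$ is so small that all $\varphi_\rho$ are $1$-Lipschitz. Then $\varphi_\rho^\circ(0,u)=-c_0\rho<0$. If $\varphi_\rho(x)<0$, then $t:=\pi(x)$ is positive and $\|x-tu\|<\rho t$.

\textbf{Case 2.} $u\notin T(Q_0;0)$. For small $\rho$, the function $\varphi_\rho$ is nonnegative on $Q_0$ near $0$. Take $f:=\varphi_\rho$. Then $I(\bx;u)=\emptyset$ and \eqref{test} is vacuous.

\textbf{Case 3.} $0\ne u\in T(Q_0;0)$. Define a seminorm on $X\times\R$ by $N(x,\tau):=d(x,\R u)+|\tau|$. We first check that $D<N(v,1)$. Choose $t_k\downarrow0$ with $d_k:=d(t_ku,Q_0)=o(t_k)$, and put $s_k:=\sqrt{t_k(d_k+t_k^2)}$. Then $s_k=o(t_k)$ and $d_k+t_k^2=o(s_k)$. For any $c\in\R$, the pairs $(t_k-cs_k,s_k)$ give $\Delta_u(v)\leqq\|v-cu\|+1$. Hence $D<\Delta_u(v)\leqq N(v,1)$.

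The set in Lemma~\ref{sep} for $\omega_0=(v,1)$ is
\[
A=\{(\xi,\alpha)\in X^*\times[-1,1]:\|\xi\|\leqq1,\ \xi(u)=0,\ \xi(v)+\alpha\leqq-D\}.
\]
Cover $[-1,1]$ by finitely many intervals $[\alpha_i-\varepsilon,\alpha_i]$ with $\alpha_i\in[-1,1]$. Let $A_i$ be the set of $\xi$ such that $(\xi,\alpha)\in A$ for some $\alpha$ in the $i$th interval. For each nonempty $A_i$ put
\[
f_i(x):=\sup_{\xi\in A_i}\xi(x)+\tfrac12\alpha_i\pi(x)^2 .
\]
These functions are $(1+\varepsilon)$-Lipschitz near $0$, and
\[
f_i^\circ(0,u)=0,\qquad f_i^{\cc}(0,u)=\alpha_i,\qquad f_i^\circ(0,v)=\sup_{\xi\in A_i}\xi(v)\leqq-D-\alpha_i+\varepsilon .
\]
It remains to show that, for some $\rho$, the point $0$ is a local weak efficient solution for the objective formed by the $f_i$ and $\varphi_\rho$.

If not, there are feasible points $x^k\to0$ with $\varphi_{1/k}(x^k)<0$ and $f_i(x^k)<0$ for all $i$. Then $t_k:=\pi(x^k)\downarrow0$ and $x^k=t_ku+o(t_k)$, so $N(x^k,\frac12t_k^2)=o(t_k)$. Moreover, $\xi(x^k)+\frac12\alpha t_k^2<0$ for all $(\xi,\alpha)\in A$. Lemma~\ref{sep} gives $s_k>0$ and $c_k\in\R$ such that $s_k=o(t_k)$ and
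\[
\|x^k-c_ku-s_kv\|+|\tfrac12t_k^2-s_k|<s_kD .
\]
Applying $\pi$ shows that $t_k-c_k=O(s_k)$. Hence $c_k/t_k\to1$ and $c_k^2-t_k^2=o(s_k)$. The pairs $(c_k,s_k)$ now give $\Delta_u(v)\leqq D$, a contradiction.
\end{proof}

\begin{theorem}\label{Clarke}
Consider {\rm(VP$_0$)}. Let $u$ be admissible for $g$ and let $\kappa\geqq0$.
\begin{enumerate}[\rm(i)]
\item Suppose that \eqref{MA} holds for $u$ with constant $\kappa$. Let $\bx$ be a local $\Sigma$-solution and let $u$ be admissible for $f$. Let $\ell$ be a Lipschitz constant of all $f_i$ near $\bx$ such that $|f_i^{\cc}(\bx,u)|\leqq\ell$ for $i\in I(\bx;u)$. Then there are $\lambda\in\Sigma$ and $\mu\geqq0$ satisfying $\|\mu\|_1\leqq\kappa\ell$ and \eqref{K1}--\eqref{K3}.
\item Conversely, suppose that the conclusion of {\rm(i)} holds with $\Sigma=\Sigma_0$ for all $p$ and all such $f$ and $\ell$. Then \eqref{MA} holds for $u$ with constant $\kappa$.
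\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Y$ be the compact convex set of pairs $(\lambda,\mu)\in\Sigma\times\R^m_+$ that satisfy \eqref{K1} and $\|\mu\|_1\leqq\kappa\ell$. Denote the left side of \eqref{K4} by $H(\lambda,\mu,v)$.

Fix $v\in X$. Since $\Delta_u(v)<\infty$, there are sequences $t_k$, $s_k$ and $x^k\in Q_0$ as in Lemma~\ref{upper}, with $\rho+|1-\tau|=\Delta_u(v)$. For large $k$, choose $\lambda^k\in\Sigma$ with $\ip{\lambda^k}{f(x^k)-f(\bx)}\geqq0$. We may assume that $\lambda^k\to\lambda\in\Sigma$. By Lemma~\ref{upper}, the quotient $(f_i(x^k)-f_i(\bx))/s_k$ tends to $-\infty$ for $i\notin I(\bx;u)$. For $i\in I(\bx;u)$ its upper limit is at most
\[
f_i^\circ(\bx,v)+\tau f_i^{\cc}(\bx,u)+\ell\rho\leqq f_i^\circ(\bx,v)+f_i^{\cc}(\bx,u)+\ell\Delta_u(v).
\]
Consequently $\lambda$ vanishes outside $I(\bx;u)$, and \eqref{MA} gives
\[
\sum_{i\in I(\bx;u)}\lambda_i\big[f_i^\circ(\bx,v)+f_i^{\cc}(\bx,u)\big]+\kappa\ell\,\gamma_u(v)\geqq0 .
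\]
Thus $Y\neq\emptyset$ and $\max_YH(\cdot,\cdot,v)\geqq0$ for every $v$. The function $H$ is linear in $(\lambda,\mu)$ and convex in $v$, and $Y$ is compact and convex. By Fan's minimax theorem \cite{Fan}, $\max_Y\inf_vH=\inf_v\max_YH\geqq0$. A maximizing pair satisfies \eqref{K4}.

(ii) Let $v\in X$, $0<D<\Delta_u(v)$ and $\varepsilon>0$. Apply the hypothesis to the objective of Lemma~\ref{construct}, with $\ell=1+\varepsilon$. From \eqref{K1}, \eqref{K4} and \eqref{test} we obtain
\[
0\leqq-D+\varepsilon+\kappa(1+\varepsilon)\gamma_u(v).
\]
Letting $\varepsilon\downarrow0$ and $D\uparrow\Delta_u(v)$ gives \eqref{MA}.
\end{proof}

By Proposition~\ref{relations}(iii), Theorem~\ref{Clarke} gives multipliers for Lipschitz objectives under the Abadie conditions for $u$ and $0$ whenever each $g_j$ is a maximum of finitely many $C^1$ functions. For general Lipschitz constraints, the Abadie condition characterizes the primal theorem.

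\begin{theorem}\label{primal}
Consider {\rm(VP$_0$)} and let $u\in X$. Then \eqref{AS} holds for $u$ if and only if system \eqref{system} has no solution $v$ for every $p$ and every locally Lipschitz $f$ for which $\bx$ is a local weak efficient solution.
\end{theorem}

\begin{proof}
Under \eqref{AS}, a solution $v$ belongs to $T^2(Q_0;\bx,u)$, contrary to Corollary~\ref{setcor}; this direction is essentially \cite[Theorem 4.2]{XTYW}. Conversely, let $v\in L^2(Q_0;\bx,u)\setminus T^2(Q_0;\bx,u)$. Then $\Delta_u(v)>0$. Lemma~\ref{construct} with $0<\varepsilon<D<\Delta_u(v)$ gives an objective for which $v$ solves \eqref{system}.
\end{proof}

\begin{example}\label{exabadie}
The Abadie condition does not give multipliers, even for a convex constraint. Let $X=\R^3$, $\bx=0$ and
\[
f(x)=(x_2,-x_1^2),\qquad g(x)=\sqrt{x_2^2+x_3^2}-x_3 .
\]
Then $Q_0=\{x:x_2=0,\ x_3\geqq0\}$ is a convex cone on which $f_1=0$, so $\bx$ is weak efficient. We have $g^\circ(\bx,\cdot)=g$ and $g^{\cc}(\bx,\cdot)=0$. Hence $L^2(Q_0;\bx,u)$ equals $Q_0$ for $u\in Q_0$ and is empty otherwise, and \eqref{AS} holds for every $u$. First-order multipliers exist, namely $\lambda=(0,1)$ and $\mu=0$.

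For the critical direction $u=(1,0,0)$, however, \eqref{K3} forces $\lambda_2=0$. Testing \eqref{K2} on $v=(0,-1,s)$ gives $\lambda_1\leqq\mu(\sqrt{1+s^2}-s)$ for all $s$, so $\lambda=0$. By Theorem~\ref{Clarke}, \eqref{MA} fails for this direction.
\end{example}

\section{Strong second-order optimality conditions for Geoffrion proper efficiency}\label{S5}

At a properly efficient solution, all the multipliers of the objectives can be bounded away from zero.

\begin{theorem}\label{Geo}
Let $\bx$ be a local Geoffrion properly efficient solution with constant $M$, and put
\[
\Sigma_M:=\Big\{\lambda\in\Sigma_0:\lambda_i\geqq\frac{1}{p(1+M)},\ i\in I\Big\}.
\]
Then $\bx$ is a local $\Sigma_M$-solution. Consequently, the following assertions hold.
\begin{enumerate}[\rm(i)]
\item If \eqref{EB} holds for $u$, then for every $a\in D^2F(\bx,u)$ some $y\in\Lambda(\bx;u)$ satisfies \eqref{rule} with $\Sigma=\Sigma_M$, where $\kappa$ and $\ell$ are as in Theorem~\ref{KKT}.
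\item For {\rm(VP$_0$)}, if $u$ is admissible for $(f,g)$ and \eqref{MA} holds for $u$, then $I(\bx;u)=I$ and \eqref{K1}--\eqref{K3} hold for some $\lambda\in\Sigma_M$ and $\mu\geqq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\in Q_0$ be near $\bx$, put $\zeta:=f(x)-f(\bx)$, and let $\zeta_{i_0}$ be the largest coordinate of $\zeta$. Proper efficiency gives $\zeta_i+M\zeta_{i_0}\geqq0$ when $\zeta_i<0$, and this inequality is obvious when $\zeta_i\geqq0$. Averaging over $i$ gives
\[
\frac{1}{p(1+M)}\sum_{i\in I}\zeta_i+\frac{M}{1+M}\,\zeta_{i_0}\geqq0 .
\]
The left side is $\ip{\lambda}{\zeta}$ for some $\lambda\in\Sigma_M$. Assertions (i) and (ii) now follow from Theorems~\ref{KKT}(i) and \ref{Clarke}(i).
\end{proof}

\begin{remark}
Theorem 5.1 of \cite{XTYW} is a consequence. It assumes \eqref{WA} for all critical directions, and excludes the pairs $(u,v)$ with $v\in L^2(Q;\bx,u)$ and $F_i^2(\bx;u,v)<_{\rm lex}(0,0)$ for some $i\in I(\bx;u)$. For such a pair, $u$ is critical and $v\in T^2(Q_0;\bx,u)$. All brackets in \eqref{setrule} are nonpositive and one is negative. This contradicts Corollary~\ref{setcor} with $\Sigma=\Sigma_M$.
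\end{remark}

\section{Concluding remarks}\label{S6}

The second-order $KKT$ conditions of \cite{XTYW} have dual forms for locally Lipschitz data on any Banach space. For (VP$_0$) and admissible directions we have the strict implications
\[
\text{\eqref{EB}}\ \Longrightarrow\ \text{\eqref{MA}}\ \Longrightarrow\ \text{\eqref{AS}}.
\]
These three conditions characterize, in this order, the validity for all objectives of the rule with strong slopes, of the rule with Clarke subgradients, and of the primal theorem.

The proof of Theorem~\ref{FJ} uses the parabolic sequence only through $(x^k-\bx)/t_k\to u$ and $s_k/t_k\downarrow0$. That theorem therefore remains true for any such sequence in $\Omega$ and any such scale, for instance $s_k=t_k^\alpha$ with $\alpha>1$.

Two limitations should be noted. The converse parts of Theorems~\ref{KKT} and \ref{Clarke} concern rules with the stated bounds on the multipliers, and we do not characterize the mere existence of multipliers. Also, the proof of Lemma~\ref{master} uses compactness of the unit sphere of $\R^n$, so operator constraints with infinite-dimensional range are covered only as part of the set $\Omega$.

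\begin{thebibliography}{99}\small

\bibitem{AH} Aghezzaf, B., Hachimi, M.: Second-order optimality conditions in multiobjective optimization problems. J. Optim. Theory Appl. 102, 37--50 (1999)

\bibitem{Chaney} Chaney, R.W.: Second-order necessary conditions in constrained semismooth optimization. SIAM J. Control Optim. 25, 1072--1081 (1987)

\bibitem{Chen} Chen, J., Liu, L., Lv, Y., Ghosh, D., Yao, J.-C.: Second-order strong optimality and second-order duality for nonsmooth constrained multiobjective fractional programming problems. arXiv:2403.10093

\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{Con} Constantin, E.: Second-order optimality conditions in locally Lipschitz inequality-constrained multiobjective optimization. J. Optim. Theory Appl. 186, 50--67 (2020)

\bibitem{DMT} De Giorgi, E., Marino, A., Tosques, M.: Problemi di evoluzione in spazi metrici e curve di massima pendenza. Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. 68, 180--187 (1980)

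\bibitem{Ek} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324--353 (1974)

\bibitem{Fan} Fan, K.: Minimax theorems. Proc. Nat. Acad. Sci. USA 39, 42--47 (1953)

\bibitem{FL} Feng, M., Li, S.: Second-order strong Karush/Kuhn--Tucker conditions for proper efficiencies in multiobjective optimization. J. Optim. Theory Appl. 181, 766--786 (2019)

\bibitem{GYZ} Gfrerer, H., Ye, J.J., Zhou, J.: Second-order optimality conditions for non-convex set-constrained optimization problems. arXiv:1911.04076

\bibitem{GT} Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. 20, 164--172 (1971)

\bibitem{HR} Haeser, G., Ramos, A.: Constraint qualifications for Karush--Kuhn--Tucker conditions in multiobjective optimization. J. Optim. Theory Appl. 187, 469--487 (2020)

\bibitem{Hof} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263--265 (1952)

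\bibitem{HN} Huang, L.R., Ng, K.F.: Second-order necessary and sufficient conditions in nonsmooth optimization. Math. Program. 66, 379--402 (1994)

\bibitem{Ioffe} Ioffe, A.D.: Metric regularity and subdifferential calculus. Russian Math. Surveys 55, 501--558 (2000)

\bibitem{Ivanov} Ivanov, V.I.: Second-order Karush--Kuhn--Tucker optimality conditions for vector problems with continuously differentiable data and second-order constraint qualifications. arXiv:1408.2614

\bibitem{LXZ} Liu, X., Xu, M., Zhang, L.: Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. arXiv:2511.02439

\bibitem{Luu} Luu, D.V.: Second-order necessary efficiency conditions for nonsmooth vector equilibrium problems. J. Global Optim. 70, 437--453 (2018)

\bibitem{MY} Mao, W., Ye, J.J.: Directional optimality conditions for optimization problems in Asplund spaces. arXiv:2608.26328

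\bibitem{Mor} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)

\bibitem{PZ} P\'ales, Z., Zeidan, V.: Nonsmooth optimum problems with constraints. SIAM J. Control Optim. 32, 1476--1502 (1994)

\bibitem{Penot} Penot, J.-P.: Second-order conditions for optimization problems with constraints. SIAM J. Control Optim. 37, 303--318 (1998)

\bibitem{SV} Stein, O., Volk, M.: Generalized polarity and weakest constraint qualifications in multiobjective optimization. J. Optim. Theory Appl. (2023), doi:10.1007/s10957-023-02256-7

\bibitem{Tuyen} Tuyen, N.V.: On second-order Karush--Kuhn--Tucker optimality conditions for $C^{1,1}$ vector optimization problems. arXiv:2503.00927

\bibitem{WYZ} Wei, Z., Yao, J.-C., Zheng, X.Y.: Strong Abadie CQ, ACQ, calmness and linear regularity. Math. Program. 145, 97--131 (2014)

\bibitem{XTYW} Xiao, Y.-B., Tuyen, N.V., Yao, J.-C., Wen, C.-F.: Locally Lipschitz vector optimization problems: second-order constraint qualifications, regularity condition and KKT necessary optimality conditions. arXiv:1710.03989

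\bibitem{LMO} Levitin, E.S., Milyutin, A.A., Osmolovskii, N.P.: Conditions of high order for a local minimum in problems with constraints. Russian Math. Surveys 33(6), 97--168 (1978)

\bibitem{Rock} Rockafellar, R.T.: Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. Math. Program. Study 17, 28--66 (1982)

\end{thebibliography}

\section*{Acknowledgments}

The idea of testing the Lagrangian along an arbitrary sequence of variations, with a multiplier that depends on the sequence, is due to Levitin, Milyutin and Osmolovskii \cite{LMO}. In finite dimensions and with Clarke subgradients, inequalities of the form $\ip{y}{a}\geqq0$ are closely related to Rockafellar's estimates for subderivatives of optimal value functions \cite{Rock}. The proofs of Theorems~\ref{KKT}(i) and \ref{Clarke}(i) adapt the exact penalty argument of Clarke \cite{Clarke}.

\end{document}
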